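# Large Economies with Finitely Additive Prices: A Necessary and Sufficient Condition on Endowments for the Existence of Walrasian Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which assignments of endowments guarantee an equilibrium, ordinary or relaxed, in a large economy with a weakly$^*$ compact consumption set. For the commodity space $\ell^\infty$ and a perfect nonatomic space of agents, they are exactly those for which the endowments of coalitions form a relatively norm compact set. The condition is sufficient in $L^\infty$ and on any space of agents. It is violated by i.i.d. endowment shocks, and equilibrium can then fail even with finitely additive prices, a saturated space of agents, and finitely many concave monotone utility functions. Adjoining countably many coalitions restores equilibrium. Hence the distribution of characteristics does not determine existence, even among saturated spaces.

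## 1 Introduction

The existence theorem of Aumann (1966) puts no restriction on how widely individual endowments may differ from one another. Work on its infinite-dimensional versions has therefore concentrated on another issue, the convexity of aggregate demand. That issue is resolved by taking the space of agents to be saturated; see Podczeck (2008), Sun and Yannelis (2008), and Lee (2013).

The commodity space $L^\infty$ brings a further difficulty, since a price may have a purely finitely additive part, or *bubble*. Bewley (1972) removes the bubble by truncating consumption plans. Large economies on $\ell^\infty$ with summable prices are studied by Bewley (1991), Noguchi (1997), and Suzuki (2013). Back (1988) showed that bubbles may be unavoidable when consumption sets do not allow truncation. Khan and Sagara (2016) formulate large economies on $L^\infty$, and their relaxations by lotteries, for a general weakly$^*$ compact consumption set. They state existence theorems for Gelfand integrable endowments; see also Khan and Sagara (2017, Section 7.2).

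A bubble, however, need not commute with the Gelfand integral. Individual incomes need not be measurable, and need not add up to the value of the total endowment. In this paper we ask *for which endowments this destroys equilibrium*. Say that an endowment map $\omega$ has *compact range* if the set of coalitional endowments $\int_S\omega\,d\mu$ is relatively norm compact. Our results are as follows.

- Compact range yields a relaxed equilibrium on every space of agents. It yields an ordinary equilibrium under saturation or convexity of preferences (Theorem 3.1).
- In $\ell^\infty$, on a perfect nonatomic space, *every* endowment map without compact range belongs to a well-behaved economy that has no equilibrium of either kind (Theorem 3.2). The Lebesgue interval, its uncountable powers, and Loeb spaces are all perfect.
- Without compact range, an equilibrium still exists once countably many coalitions are added. Agents, preferences, and endowments are left unchanged (Theorem 3.3).

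In particular, the $L^\infty$ theorems of Khan and Sagara (2016) need additional hypotheses; see Remark 3.1. The failure we find differs from those of Tourky and Yannelis (2001) and Podczeck (2003), which rest on Bochner integration and widely dispersed preferences in nonseparable spaces. Here there are countably many goods and finitely many utility functions.

Several tools are borrowed. We approximate by finitely many markets, following Bewley (1972), and pass to the limit with Young measures and convergence of epigraphs. The extension of a measure along a thick graph goes back to Kodaira and Kakutani (1950). Lemma B.1 is in the spirit of the subsequence principle of Aldous (1977). A link between perfect measures and compact range is known for the Pettis integral, through Stegall's theorem and the example of Fremlin and Talagrand (1979). As far as we know, neither condition has previously been shown to govern the existence of equilibria.

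## 2 Preliminaries

Throughout, $(T,\Sigma,\mu)$ is a complete probability space. An *extension* of it is a complete probability space $(T,\Sigma',\mu')$ with $\Sigma\subset\Sigma'$ and $\mu'|_\Sigma=\mu$.

### 2.1 Young Measures and Purification

For a compact metric space $Z$, let $\Pi(Z)$ be the Borel probability measures on $Z$, and let $\mathcal R(T,Z)$ be the measurable maps from $T$ to $\Pi(Z)$. A sequence $\lambda_n$ converges *weakly* to $\lambda$ if $\iint h\,d\lambda_n(t)\,d\mu\to\iint h\,d\lambda(t)\,d\mu$ for every bounded Carathéodory function $h$. The following fact is standard; see Balder (2000).

**Proposition 2.1.** *Every sequence in $\mathcal R(T,Z)$ has a weakly convergent subsequence. If $\lambda_n\to\lambda$ weakly, then for a.e. $t$ the measure $\lambda(t)$ is carried by the cluster points of sequences $z_n\in\operatorname{supp}\lambda_n(t)$.*

The space $(T,\Sigma,\mu)$ is *saturated* if its restriction to each set of positive measure has a nonseparable $L^1$-space. Fix a $\sigma$-finite measure $\nu$ with $L^1(\nu)$ separable. Bounded subsets of $L^\infty(\nu)$ carry the weak$^*$ topology, which is metrizable on them, and integrals in $L^\infty(\nu)$ are Gelfand integrals. We use the following purification principle; see Podczeck (2009) and Khan and Sagara (2016, Proposition 2.2).

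**Proposition 2.2.** *Let $(T,\Sigma,\mu)$ be saturated, let $X\subset L^\infty(\nu)$ be weakly$^*$ compact, and let $U:T\twoheadrightarrow X$ have a measurable graph. If $\lambda\in\mathcal R(T,X)$ and $\lambda(t)(U(t))=1$ a.e., then there is a measurable $f$ with $f(t)\in U(t)$ a.e. and $\int f\,d\mu=\iint x\,\lambda(t,dx)\,d\mu$.*

### 2.2 Perfect Measure Spaces and Thick Sets

The space $(T,\Sigma,\mu)$ is *perfect* if, for every measurable map $\xi$ into a compact metric space and every $T'\in\Sigma$ of positive measure, $\xi(T')$ contains a compact set $C$ with $\mu(\xi^{-1}(C))>0$. Radon measures and products of perfect measures are perfect. So are countably compact measures, which include Loeb measures; see Fremlin (2003, §451).

A set is *thick* if it has outer measure one. We need two facts, for which see Sierpiński (1938) and Fremlin (2001, 254L), respectively.

**Proposition 2.3.** *(i) A free ultrafilter on a countably infinite set $M$, and its complement, are both thick in $\{0,1\}^M$ for the fair coin-tossing measure.*

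*(ii) A product of thick sets is thick for the product probability measure.*

### 2.3 Gelfand Integrals with Compact Range

An *endowment map* is a bounded, weakly$^*$ measurable map $\omega$ from $T$ into the norm interior of $L^\infty_+(\nu)$.

**Definition 2.1.** An endowment map $\omega$ has *compact range* if $\{\int_S\omega\,d\mu\mid S\in\Sigma\}$ is relatively norm compact.

Define the income operator $J:L^1(\nu)\to L^1(\mu)$ by $Jp=\langle p,\omega(\cdot)\rangle$. Its adjoint sends $1_S$ to $\int_S\omega\,d\mu$, and the unit ball of $L^\infty(\mu)$ is the closed convex hull of the differences of indicators. By the theorems of Mazur and Schauder, $\omega$ has compact range if and only if $J$ is compact. In $\ell^\infty$ this says that the coordinate functions $\omega_1,\omega_2,\dots$ form a relatively compact subset of $L^1(\mu)$.

The condition holds when $\omega$ is Bochner integrable, and in particular when $T$ is countable. It fails when the $\omega_i$ are nonconstant and i.i.d.

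## 3 Large Economies on $L^\infty$

### 3.1 Economies and Their Relaxations

An economy $\mathcal E=\{(T,\Sigma,\mu),X,u,\omega\}$ has a common consumption set $X$, utility functions $u(t,\cdot)$ on $X$, and an endowment map $\omega$. A *satiation point* of agent $t$ is a maximizer of $u(t,\cdot)$. Our standing conditions are among those of Khan and Sagara (2016, Assumptions 3.4 and 3.5).

**Assumption 3.1.**

(i) $X\subset L^\infty_+(\nu)$ is weakly$^*$ compact and contains $\omega(T)$, and $u$ is a Carathéodory function on $T\times X$.

(ii) For each $t$, the vector $\omega(t)-z$ is a norm interior point of $L^\infty_+(\nu)$ for some $z\in X$.

(iii) Each satiation point $x$ of agent $t$ satisfies $x\ge\omega(t)$.

The next condition is needed only for ordinary equilibria. It holds whenever $X$ is convex and each $u(t,\cdot)$ is concave.

**Assumption 3.2.** $X$ is convex, and each $x\in X$ that is not a satiation point of $t$ is a norm limit of bundles that $t$ strictly prefers to $x$.

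For Theorem 3.3 we strengthen Assumption 3.1(iii).

**Assumption 3.3.** Each satiation point $x$ of any agent satisfies $x\ge\omega(t')$ for all $t'\in T$.

A *price* is a positive element $\pi$ of $ba(\nu)=L^\infty(\nu)^*$ with $\langle\pi,\mathbf 1\rangle=1$. For $P\in\Pi(X)$, let $b(P)=\int x\,dP$ be its barycenter.

**Definition 3.1.** (i) A *Walrasian equilibrium* consists of a price $\pi$ and a measurable $f:T\to X$ such that $\int f\,d\mu\le\int\omega\,d\mu$ and, for a.e. $t$, the bundle $f(t)$ maximizes $u(t,\cdot)$ on $\{x\in X\mid\langle\pi,x\rangle\le\langle\pi,\omega(t)\rangle\}$.

(ii) A *relaxed Walrasian equilibrium* consists of a price $\pi$ and $\lambda\in\mathcal R(T,X)$ such that $\int b(\lambda(t))\,d\mu\le\int\omega\,d\mu$ and, for a.e. $t$, the lottery $\lambda(t)$ maximizes $\int u(t,x)\,dP$ on $\{P\in\Pi(X)\mid\langle\pi,b(P)\rangle\le\langle\pi,\omega(t)\rangle\}$.

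We price a lottery through its barycenter because $\int\langle\pi,x\rangle\,dP$ may be undefined, as Proposition 2.3(i) shows. Our nonexistence results use only deviations to sure bundles, so they hold under either convention.

### 3.2 Existence of Walrasian Equilibria with Compact Range

**Theorem 3.1.** *Let $\mathcal E$ satisfy Assumption 3.1, and let $\omega$ have compact range.*

*(i) There is a relaxed Walrasian equilibrium.*

*(ii) Under Assumption 3.2, there is a Walrasian equilibrium if either $(T,\Sigma,\mu)$ is saturated or each $u(t,\cdot)$ is quasiconcave.*

*In both cases the equilibrium can be chosen so that the excess supply has value zero.*

The price cannot in general be taken in $L^1(\nu)$. The following example, in the spirit of Back (1988), shows this.

**Example 3.1 (unavoidable bubbles).** There are two types $j=1,2$ of equal mass, and $\omega\equiv\mathbf 1\in\ell^\infty$. Let
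$$X=\{x\in[0,8]^{\mathbb N}\mid x_n\ge4(1-\tfrac1n)(x_j-1)\text{ for }n\ge3,\ j=1,2\},$$
$$u_j(x)=\min\Big\{x_j,\ 2+\sum_i2^{-i}\min(x_i,1)\Big\}.$$
Goods 1 and 2 are durables, and holding more than one unit requires upkeep at all later dates. Assumptions 3.1–3.3 hold.

Suppose that $p\in\ell^1$ is an equilibrium price of either kind, and let $v_j\ge1$ be the equilibrium utility of type $j$. Feasibility in market $n$, as $n\to\infty$, gives $v_1+v_2\le5/2$. Hence $v_j\le3/2$. Put $s=\sum_{n\ge3}p_n(1-1/n)$. No higher utility is affordable, so $p_jv_j+4(v_j-1)s\ge1$. Adding over $j$ gives $2\le\frac32(p_1+p_2)+2s<2$, a contradiction.

### 3.3 Necessity of Compact Range

We now state the main result.

**Theorem 3.2.** *Let $(T,\Sigma,\mu)$ be perfect and nonatomic, and let $\omega:T\to\ell^\infty$ be an endowment map. The following are equivalent.*

*(a) $\omega$ has compact range.*

*(b) Every economy with endowment map $\omega$ that satisfies Assumption 3.1 has a relaxed Walrasian equilibrium.*

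*(c) Every such economy with $X$ convex and each $u(t,\cdot)$ concave has a Walrasian equilibrium.*

*If the space is saturated, these are also equivalent to:*

*(d) Every economy with endowment map $\omega$ that satisfies Assumptions 3.1 and 3.2 has a Walrasian equilibrium.*

*More precisely, if (a) fails, there is an economy with endowment map $\omega$ and finitely many concave, nondecreasing utility functions that satisfies Assumptions 3.1–3.3. It has no equilibrium of either kind on $(T,\Sigma,\mu)$ or on any perfect extension.*

The mechanism is as follows. Agents buy durables that require upkeep, and the dispersion of income determines the dates at which resources are scarce. If income is widely dispersed, scarcity occurs only in the limit, so the price must be a pure bubble. On a perfect space, a bubble that gives measurable incomes averages out the endowment shocks, and income is then less dispersed. This moves scarcity to one or two finite dates. A price concentrated on those dates passes their shocks on to incomes, which are again widely dispersed.

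**Remark 3.1.** We use the numbering of arXiv:1606.01648. Example 3.1 satisfies the hypotheses of Theorem 3.3 of Khan and Sagara (2016), which asserts an equilibrium price in $L^1(\nu)$. The economies of our Theorem 3.2 also contradict their Theorem B.1, which asserts one in $ba(\nu)$. Their Observation B.2 treats every element of $ba(\nu)$ as the weak$^*$ limit of a sequence in $L^1(\nu)$, whereas in general only a net is available.

We also do not deduce ordinary equilibria from relaxed ones through their Proposition 3.1, because the two demands can differ. For $X=[0,2]$, $u(x)=x^2$, and $\omega=1$, the ordinary demand is $1$ and the relaxed demand is $\frac12\delta_0+\frac12\delta_2$.

### 3.4 Existence of Walrasian Equilibria on an Extension

**Theorem 3.3.** *Let $(T,\Sigma,\mu)$ be perfect and nonatomic, and let $\mathcal E$ be an economy on $L^\infty(\nu)$ satisfying Assumptions 3.1 and 3.3.*

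*(i) $\mathcal E$ has a relaxed Walrasian equilibrium on an extension that is generated, up to null sets, by $\Sigma$ and countably many further sets.*

*(ii) Under Assumption 3.2, $\mathcal E$ has a Walrasian equilibrium on an extension of this kind.*

*In both cases the excess supply has value zero, and the extension is saturated if the original space is.*

Neither compact range, nor saturation, nor convexity of preferences is assumed here.

**Example 3.2 (idiosyncratic shocks).** Let $T=\{0,1\}^\Lambda$ with the completed coin-tossing measure, where $\Lambda\supset\mathbb N$ is uncountable. This space is perfect and saturated. Let $\omega_i(t)=(1+t_i)/2$ for $i\in\mathbb N$. Theorem 3.2 gives an economy without equilibrium, and Theorem 3.3 gives the same economy a Walrasian equilibrium on a saturated extension. The joint distribution of preferences and endowments is the same on the two spaces. In contrast with the problems treated by Keisler and Sun (2009), it matters here which saturated space is used.

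## 4 Concluding Summary

When consumption sets do not allow bubbles to be removed, existence depends on the heterogeneity of endowments. On perfect nonatomic spaces, compact range is the exact condition in $\ell^\infty$, and saturation does not replace it.

We have proved necessity only for $\ell^\infty$. The counterexamples themselves carry over to every infinite-dimensional $L^\infty(\nu)$, by identifying $\ell^\infty$ with the functions that are constant on the cells of a countable partition. We leave open whether Assumption 3.3 can be dropped from Theorem 3.3, and whether weak$^*$ local nonsatiation suffices in Assumption 3.2.

## A Appendix 1

### A.1 A Common Approximation

Rescale so that $0\le x\le\mathbf 1$ on $X$. We treat both equilibrium notions at once.

- For ordinary equilibria, under Assumption 3.2, let $Y=X$, let $b$ be the identity, and let $v=u$.
- For relaxed equilibria, let $Y=\Pi(X)$, let $b$ be the barycenter map, and let $v(t,P)=\int u(t,x)\,dP$.

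In both cases $Y$ is compact, convex, and metrizable, $b$ is affine and weakly$^*$ continuous, and $v$ is a Carathéodory function. For each $t$ the following hold.

**(P1)** There are $z_t\in Y$ and $\eta_t>0$ with $b(z_t)\le\omega(t)-\eta_t\mathbf 1$.

**(P2)** If $y$ maximizes $v(t,\cdot)$, then $b(y)\ge\omega(t)$. Under Assumption 3.3, $b(y)\ge\omega(t')$ for all $t'$.

**(P3)** If $y$ does not maximize $v(t,\cdot)$ and $\eta>0$, there is $y'$ with $v(t,y')>v(t,y)$ and $b(y')\le b(y)+\eta\mathbf 1$.

In the relaxed case, (P2) holds because a maximizing lottery is carried by satiation points. Property (P3) follows by mixing with a satiation point.

Let $D(t,\pi)$ be the set of maximizers of $v(t,\cdot)$ on $\{y\mid\langle\pi,b(y)\rangle\le\langle\pi,\omega(t)\rangle\}$. Fix a norm dense sequence $(\varphi_i)$ in the set of prices that belong to $L^1(\nu)$.

**Lemma A.1.** *For each $n$ there are a price $p_n\in L^1(\nu)$ and $\lambda_n\in\mathcal R(T,Y)$ such that $\lambda_n(t)(D(t,p_n))=1$ a.e. and*
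$$\iint\langle\varphi_i,b(y)-\omega(t)\rangle\,\lambda_n(t,dy)\,d\mu\le0\qquad(i\le n).\tag{A.1}$$

*Proof.* For $a$ in the unit simplex of $\mathbb R^n$, put $p(a)=\sum_ia_i\varphi_i$. The map $(a,y)\mapsto\langle p(a),b(y)\rangle$ is jointly continuous. By (P1) and the convexity of $Y$, the budget set is continuous in $a$. Thus $a\mapsto D(t,p(a))$ has nonempty values and a closed graph.

Let $\zeta(a)\subset\mathbb R^n$ consist of the vectors of integrals in (A.1), taken over all Young measures carried a.e. by $D(t,p(a))$. These sets are convex and uniformly bounded, and they are nonempty by the measurable maximum theorem. Proposition 2.1 shows that $\zeta$ has a closed graph. The budget constraints give $a\cdot z\le0$ for $z\in\zeta(a)$. The Gale–Nikaido–Debreu lemma now yields $a$ and $z\in\zeta(a)$ with $z\le0$. ∎

Put
$$w_n(t)=\langle p_n,\omega(t)\rangle,\qquad H_n=\{(c,y)\in[0,1]\times Y\mid\langle p_n,b(y)\rangle\le c\}.$$
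Pass to a subsequence along which $H_n$ converges to a compact set $H$ in the Hausdorff metric, and $\delta_{w_n(\cdot)}\otimes\lambda_n(\cdot)$ converges weakly to some $\kappa\in\mathcal R(T,[0,1]\times Y)$. Define
$$V(t,c)=\sup\{v(t,y)\mid(c,y)\in H\},\qquad\sup\emptyset=-\infty.$$
The sections of $H$ increase with $c$, as do those of $H_n$. Hence $V$ is nondecreasing and right continuous in $c$. It is measurable in $t$, and therefore jointly measurable.

**Lemma A.2.** *We have $\iint b(y)\,d\kappa(t)\,d\mu\le\int\omega\,d\mu$. For a.e. $t$, the measure $\kappa(t)$ is carried by $\{(c,y)\mid v(t,y)\ge V(t,c)\}$.*

*Proof.* The inequality follows from (A.1) and the density of $(\varphi_i)$.

For the second claim, Proposition 2.1 lets us assume that $(c,y)$ is the limit of $(w_n(t),y_n)$ along a subsequence, with $y_n\in D(t,p_n)$. Let $(c,y')\in H$, and choose $(c_n',y_n')\in H_n$ converging to it. For $0<\theta<1$, the cost of $(1-\theta)y_n'+\theta z_t$ at $p_n$ is at most
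$$(1-\theta)c_n'+\theta(w_n(t)-\eta_t).$$
Along the subsequence this is eventually below $w_n(t)$, so that $v(t,y_n)\ge v(t,(1-\theta)y_n'+\theta z_t)$. Letting $n\to\infty$ and then $\theta\to0$ gives $v(t,y)\ge v(t,y')$. ∎

The prices $p_n$ need not converge on $Y$. The next lemma shows that they do converge on the limit allocation. Let $\hat T=T\times[0,1]^2$, and let $\hat\mu$ be the product of $\mu$ and Lebesgue measure. Functions on $T$ are also regarded as functions on $\hat T$.

**Lemma A.3.** *Let $W:\hat T\to[0,1]$ and $f:\hat T\to Y$ be measurable, with $v(t,f)\ge V(t,W)$ a.e. and $\int b(f)\,d\hat\mu\le\int\omega\,d\mu$. Suppose that either*

*(1) $w_n\to W$ a.e., or*

*(2) $w_n\to W$ in distribution and Assumption 3.3 holds.*

*Then $\langle p_n,b(f)\rangle\to W$ in $L^1(\hat\mu)$.*

*Proof.* Write $e_n=\langle p_n,b(f)\rangle$. We first show that $\liminf e_n\ge W$ a.e.

Consider a point at which $f$ does not maximize $v(t,\cdot)$ and $\liminf e_n<W$. By (P3), some $y'$ with $v(t,y')>v(t,f)$ satisfies $(W,y')\in H_n$ infinitely often. Then $(W,y')\in H$ and $V(t,W)>v(t,f)$. Such points therefore form a null set.

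Where $f$ maximizes $v(t,\cdot)$, we use (P2). In case (1), $e_n\ge w_n\to W$. In case (2), $e_n\ge\|w_n\|_\infty$, and $\liminf\|w_n\|_\infty\ge\|W\|_\infty$.

Dominated convergence now gives $\int(W-e_n)_+\,d\hat\mu\to0$. Feasibility gives $\int e_n\,d\hat\mu\le\int w_n\,d\mu\to\int W\,d\hat\mu$. The result follows from $|e_n-W|=(e_n-W)+2(W-e_n)_+$. ∎

**Lemma A.4.** *Let $\pi$ be the weak$^*$ limit of $(p_n)$ along a free ultrafilter. If $\langle\pi,b(y)\rangle=\langle\pi,\omega(t)\rangle=c$ and $v(t,y)\ge V(t,c)$, then $y\in D(t,\pi)$.*

*Proof.* For each $y'$, the point $(\langle\pi,b(y')\rangle,y')$ is a cluster point of the points $(\langle p_n,b(y')\rangle,y')\in H_n$, so it belongs to $H$. If $y'$ is affordable, then $(c,y')\in H$. Hence $v(t,y')\le V(t,c)\le v(t,y)$. ∎

### A.2 Proof of Theorem 3.1

Since $J$ is compact, we may assume that $w_n\to W$ a.e. for some $W:T\to[0,1]$. Then $\kappa(t)=\delta_{W(t)}\otimes\lambda(t)$ for some $\lambda\in\mathcal R(T,Y)$. By Lemma A.2, $\lambda(t)$ is carried a.e. by
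$$U(t)=\{y\mid v(t,y)\ge V(t,W(t))\}.$$

If each $v(t,\cdot)$ is quasiconcave, as it is in the relaxed case, then $U(t)$ is closed and convex. We then let $f(t)\in Y$ be the barycenter of $\lambda(t)$. In the remaining, saturated case, we take $f$ from Proposition 2.2. Either way, $f$ is measurable, $f(t)\in U(t)$ a.e., and $\int b(f)\,d\mu\le\int\omega\,d\mu$.

By Lemma A.3, we may pass to a subsequence with $\langle p_n,b(f)\rangle\to W$ a.e. Let $\pi$ be the limit of this subsequence along a free ultrafilter. Then $\pi$ is a price, and
$$\langle\pi,b(f(t))\rangle=W(t)=\langle\pi,\omega(t)\rangle\quad\text{a.e.}$$
By Lemma A.4, $(\pi,f)$ is an equilibrium. Both $\langle p_n,\int b(f)\,d\mu\rangle$ and $\langle p_n,\int\omega\,d\mu\rangle$ tend to $\int W\,d\mu$, so the excess supply has value zero. ∎

## B Appendix 2

### B.1 Incomes under a Bubble

In this subsection $(T,\Sigma,\mu)$ is nonatomic. Let $w_n:T\to[0,1]$ be any measurable functions such that $\delta_{w_n(\cdot)}$ converges weakly to some $\rho\in\mathcal R(T,[0,1])$. Write
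$$Q(t,s)=\inf\{c\in[0,1]\mid\rho(t)([0,c])\ge s\},\qquad g(t)=\int_0^1Q(t,s)\,ds.$$
Thus $Q(t,\cdot)$ is the quantile function of $\rho(t)$, and $w_n\to g$ weakly in $L^2(\mu)$.

Let $G_n=\{j2^{-n}\mid0\le j<2^n\}$, with addition modulo one. The compact group $G=\prod_nG_n$ carries its Haar measure.

**Lemma B.1.** *After passing to a subsequence of $(w_n)$, there is a Haar distributed map $\xi=(\xi_n):T\to G$ with the following property. For $t$ outside a null set, for every $s\in(0,1)$ and $\eta>0$, and for all large $n$,*
$$\xi_n(t)\ge s\ \Rightarrow\ w_n(t)\ge Q(t,s)-\eta,\qquad\xi_n(t)\le s\ \Rightarrow\ w_n(t)\le Q(t,s+)+\eta.\tag{B.1}$$

*Proof.* Choose sets $C_1,C_2,\dots$ that generate $\sigma(\rho)$. At stage $k$, let $\mathcal G_k$ be the finite algebra generated by $C_1,\dots,C_k$ and $\xi_1,\dots,\xi_{k-1}$. On each nonnull atom of $\mathcal G_k$, the conditional law of $w_n$ converges to the average of $\rho$ over that atom. Choose $n_k>n_{k-1}$ so that these two measures are within $1/k$ on every such atom, in a fixed metric for $\Pi([0,1])$.

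Let $\rho_k(t)$ be the conditional law of $w_{n_k}$ on the atom containing $t$, and let $Q_k(t,\cdot)$ be its quantile function. Martingale convergence, applied to countably many continuous test functions, gives $\rho_k(t)\to\rho(t)$ a.e.

By nonatomicity, we can split each atom into $2^k$ pieces of equal measure, arranged in nondecreasing order of $w_{n_k}$. Let $\xi_k$ take the successive values of $G_k$ on these pieces. Then $\xi_k$ is uniform and independent of $\mathcal G_k$, and
$$Q_k(t,\xi_k(t))\le w_{n_k}(t)\le Q_k(t,\xi_k(t)+2^{-k})\quad\text{a.e.}$$
Where $\rho_k(t)\to\rho(t)$, the quantile functions converge at the continuity points of $Q(t,\cdot)$. By monotonicity, for all $s\in(0,1)$,
$$\liminf_kQ_k(t,s)\ge Q(t,s),\qquad\limsup_kQ_k(t,s+2^{-k})\le Q(t,s+).$$
This proves (B.1). ∎

Fix this subsequence and $\xi$. Their properties persist on every extension of $(T,\Sigma,\mu)$.

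**Lemma B.2.** *Let $(T,\Sigma',\mu')$ be a perfect extension, possibly the space itself. Let $\chi$ be a finitely additive probability on $\mathbb N$ that vanishes on finite sets. If $h$ is $\Sigma'$-measurable and $\langle\chi,(w_n(t))_n\rangle\le h(t)$ a.e., then $g\le h$ a.e.*

*Proof.* Suppose not. Then there are $c\in\mathbb R$, $\eta>0$, and a nonnull $T'\in\Sigma'$ on which $h\le c$ and $g\ge c+4\eta$. We may assume that (B.1) and the hypothesis on $h$ hold at every point of $T'$. Choose a power of two $M>1/\eta$. After shrinking $T'$, there are constants $a_i$ with
$$a_i\le Q(t,i/M)\le a_i+\eta\qquad(t\in T',\ 1\le i<M).$$
Put $\bar a=M^{-1}\sum_{i=1}^{M-1}a_i$. On $T'$ we have $g\le\bar a+\eta+1/M$, so $\bar a\ge c+2\eta$.

By perfectness, $\xi(T')$ contains a compact set $C$ of positive Haar measure. For large $k$, let $\tau_k\in G$ have coordinates $0$ for $n<k$ and $1/M$ for $n\ge k$. Then $\tau_k\to0$. Since translation is continuous in $L^1(G)$, the set $\bigcap_{j=0}^{M-1}(C-j\tau_k)$ is nonempty for some $k$. Hence there are $t_0,\dots,t_{M-1}\in T'$ with $\xi(t_j)=\xi(t_0)+j\tau_k$.

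For each $n\ge k$, each interval $[i/M,(i+1)/M)$ contains exactly one of the numbers $\xi_n(t_j)$. By (B.1) and $w_n\ge0$,
$$\frac1M\sum_jw_n(t_j)\ge\bar a-\eta\ge c+\eta\quad\text{for all large }n.$$
Applying $\chi$ gives $M^{-1}\sum_jh(t_j)\ge c+\eta$. This contradicts $h\le c$ on $T'$. ∎

**Lemma B.3.** *Let $(T,\Sigma,\mu)$ be perfect, and let $\mathcal U\ne\mathcal U'$ be free ultrafilters on $\mathbb N$. Then the map*
$$\Gamma(t)=\big(t,\ \lim\nolimits_{\mathcal U}\xi_n(t),\ \lim\nolimits_{\mathcal U'}\xi_n(t)\big),$$
*with limits taken in $[0,1]$, has a thick image in $(\hat T,\hat\mu)$.*

*Proof.* Let $B\subset\hat T$ be product measurable with $\hat\mu(B)>0$. By Fubini's theorem, some section $T'=\{t\mid(t,s,s')\in B\}$ is nonnull. Then $\xi(T')$ contains a compact set of positive Haar measure. It therefore suffices to show that the points of $G$ with $\mathcal U$-limit $s$ and $\mathcal U'$-limit $s'$ form a thick set.

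Choose $M\in\mathcal U\setminus\mathcal U'$ and fix binary expansions of $s$ and $s'$. Under Haar measure, the $j$-th binary digits of the $n$-th coordinates, $j\le n$, are independent fair coins. For each $j$, group them into two blocks, according as $n\in M$ or $n\notin M$.

Require the first block to have $\mathcal U$-limit equal to the $j$-th digit of $s$. Require the second to have $\mathcal U'$-limit equal to the $j$-th digit of $s'$. Each requirement defines a thick subset of its block by Proposition 2.3(i). Their product is thick by Proposition 2.3(ii). Each of its points has limits $s$ and $s'$, because binary series converge uniformly. ∎

### B.2 Proof of Theorem 3.2

By Theorem 3.1, (a) implies (b), (c), and (d). It remains to construct the announced economy when (a) fails.

Rescale so that $\omega\le\mathbf 1$. Put $\varepsilon(t)=\inf_i\omega_i(t)>0$ and $\bar\varepsilon=\int\varepsilon\,d\mu$. Choose $R>0$ and an integer $K$ with
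$$R^2\ge6/\bar\varepsilon,\qquad(1+R)/K\le\bar\varepsilon/3.\tag{B.2}$$

**Step 1: selection of dates.** There are indices $K<i_1<i_2<\cdots$ such that $w_n=\omega_{i_n}$ has no subsequence convergent in $L^1(\mu)$. By Proposition 2.1, we may assume that $\delta_{w_n(\cdot)}$ converges weakly. With $g$ as in Subsection B.1, put $w_\infty=g$. For $1\le n\le\infty$, put
$$m_n=\int w_n\,d\mu\ge\bar\varepsilon,\qquad\tilde w_n=w_n/m_n.$$
Then $m_n\to m_\infty$. The functions $d_n=\tilde w_n-\tilde w_\infty$ tend weakly to zero in $L^2(\mu)$, and $\liminf\|d_n\|_2>0$.

Let $\psi$ be the inverse of $r\mapsto r+r^2$ on $[0,\infty)$. It is increasing and concave, and for some $\gamma>0$,
$$\psi(z')\le\psi(z)+\psi'(z)(z'-z)-\gamma(z'-z)^2\qquad(0\le z,z'\le1/\bar\varepsilon).$$
Pass to a subsequence such that, for some $\delta>0$ and all finite $n\ne k$,
$$\|d_n\|_2\ge\delta,\qquad\Big|\int d_nd_k\,d\mu\Big|\le\frac{\delta^2}2,\qquad\Big|\int\psi'(\tilde w_\infty)d_n\,d\mu\Big|\le\frac{\gamma\delta^2}8.$$
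Finally, pass to the subsequence given by Lemma B.1.

Let $Z=s\tilde w_n+(1-s)\tilde w_k$ with finite $n\ne k$ and $s\in[0,1]$. Then
$$\|Z-\tilde w_\infty\|_2^2\ge\delta^2\big(1-3s(1-s)\big)\ge\delta^2/4.$$
With $A_0=\int\psi(\tilde w_\infty)\,d\mu$ and $A_1=A_0-\gamma\delta^2/8$, it follows that
$$\int\psi(Z)\,d\mu\le A_1.\tag{B.3}$$
In particular, $0<A_1<A_0\le1$.

**Step 2: the economy.** Choose $a\in(A_1,A_0)$ and then $\theta\in(0,1/4]$ with
$$(1+2\theta)A_1<(1-2\theta)a.\tag{B.4}$$
Put $\theta_n=\theta/n$ and $\theta_\infty=0$. For $1\le n\le\infty$, define
$$\alpha_n=1-\theta_n^2+(1-a)\theta_n,\qquad\beta_n=1-\theta_n^2-a\theta_n,\qquad c_n(r)=m_n(\alpha_nr_++\beta_nr_+^2).$$
The numbers $\alpha_n$ and $\beta_n$ lie in $[1-2\theta,1+2\theta]$, so they are at least $1/2$. Each $c_n$ is convex and nondecreasing, and $c_n\to c_\infty$ pointwise. By (B.2), $c_n(R)\ge1$.

Partition $T$ into sets $T_1,\dots,T_K$ of equal measure. With $L=R+2+\sup_nc_n(R+1)$, let
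$$X=\{x\in[0,L]^{\mathbb N}\mid x_{i_n}\ge c_n(x_j-1)\text{ for all }n\in\mathbb N,\ j\le K\},$$
$$u(t,x)=\min\Big\{x_j-1,\ R+\sum_i2^{-i}\min(x_i,1)\Big\}\qquad(t\in T_j).$$
The set $X$ is convex and weakly$^*$ compact, and it contains $[0,1]^{\mathbb N}$. The utility functions are concave, nondecreasing, and weakly$^*$ continuous.

For $-1\le r\le R+1$, let $x^j(r)\in X$ have coordinate $1+r$ at $j$, coordinate $c_n(r)$ at $i_n$, and zero elsewhere. For $t\in T_j$,
$$u(t,x^j(r))=r\quad(r\le R),\qquad x\ge x^j(u(t,x))\quad(x\in X).\tag{B.5}$$
The bundle $x^j(R+1)\vee\mathbf 1\in X$ has utility $R+1$, which is the maximum. Hence every satiation point dominates $\mathbf 1$. Assumptions 3.1–3.3 hold, with $z=0$ in Assumption 3.1(ii).

**Step 3: equilibrium incomes.** Suppose that $(\pi,\lambda)$ is an equilibrium of either kind on a perfect extension, whose measure we again write as $\mu$. An ordinary allocation is identified with a family of Dirac measures. Put
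$$r(t)=\int u(t,x)\,\lambda(t,dx),\qquad A=\int r_+\,d\mu,\qquad B=\int r_+^2\,d\mu.$$
By (B.5) and Jensen's inequality, $b(\lambda(t))_{i_n}\ge c_n(r(t))$. Feasibility in market $i_n$, and passage to the limit for $n=\infty$, give
$$\ell_n:=\alpha_nA+\beta_nB\le1\qquad(1\le n\le\infty).\tag{B.6}$$
In particular $B\le2$, so the set $S=\{r\ge R\}$ has measure at most $\bar\varepsilon/3$.

Let $I=\{i_n\mid n\in\mathbb N\}$ and let $\pi_I$ be the restriction of $\pi$ to $I$. Put
$$q_n=\pi(\{i_n\}),\qquad q_\infty=\pi(I)-\sum_{n\in\mathbb N}q_n,\qquad q_0=\pi(\mathbb N\setminus I),$$
$$W=\sum_{1\le n\le\infty}q_nw_n,\qquad h=\sum_{1\le n\le\infty}q_nc_n(r).$$
Since $c_n\to c_\infty$, we have $h(t)=\langle\pi_I,x^j(r(t))\rangle$ for every $j\le K$.

For a.e. $t\in T_j\setminus S$, the bundles $x^j(r')$ with $r(t)<r'\le R$ are strictly preferred to $\lambda(t)$, and so are unaffordable. They converge in norm to $x^j(r(t))$ as $r'\downarrow r(t)$. Thus
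$$\langle\pi_I,\omega(t)\rangle+q_0\varepsilon(t)\le\langle\pi,\omega(t)\rangle\le(1+R)\pi(\{j\})+h(t).$$
For $t\in S$, the bound $c_n(R)\ge1$ gives $\langle\pi_I,\omega(t)\rangle\le\pi(I)\le h(t)$. Therefore $\langle\pi_I,\omega\rangle\le h-e$ a.e., where
$$e(t)=q_0\varepsilon(t)1_{T\setminus S}(t)-(1+R)\pi(\{j\})\qquad(t\in T_j).$$
Since $\sum_{j\le K}\pi(\{j\})\le q_0$, the bound on $\mu(S)$ and (B.2) give $\int e\,d\mu\ge q_0\bar\varepsilon/3$.

We can write
$$\langle\pi_I,\omega(t)\rangle=\sum_{n\in\mathbb N}q_nw_n(t)+q_\infty\langle\chi,(w_n(t))_n\rangle,$$
with $\chi$ as in Lemma B.2. That lemma yields $W\le h-e$ a.e.; if $q_\infty=0$, this is immediate. Integration gives
$$\sum_{1\le n\le\infty}q_nm_n(1-\ell_n)+q_0\bar\varepsilon/3\le0.$$
By (B.6), every term vanishes. Hence $e=0$, and $W\le h$ with equal integrals. We conclude that
$$q_0=0,\qquad\ell_n=1\text{ whenever }q_n>0,\qquad W=h\text{ a.e.}\tag{B.7}$$

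**Step 4: the contradiction.** Some $q_n$ is positive, so $A+B>0$. By the definition of $\alpha_n$ and $\beta_n$,
$$\ell_n=(A+B)(1-\theta_n^2)+\theta_n\big(A-a(A+B)\big).$$
This is a strictly concave quadratic in $\theta_n$. By (B.6) and (B.7), at most two of the $q_n$ are positive, and their indices maximize $\ell_n$.

Suppose first that $A\le a(A+B)$. The only maximizer is then $n=\infty$, so $q_\infty=1$. The identity $W=h$ reads $r_++r_+^2=\tilde w_\infty$. Thus $A+B=1$ and $A=A_0>a$, a contradiction.

Suppose next that $A>a(A+B)$. Then $\ell_n>\ell_\infty$ for large finite $n$, so $q_\infty=0$. The function $Z=W/\sum_nq_nm_n$ is therefore of the form covered by (B.3). The identity $W=h$ gives
$$(1-2\theta)(r_++r_+^2)\le Z\le(1+2\theta)(r_++r_+^2).$$
By the left inequality and the concavity of $\psi$, we have $\psi(Z)\ge(1-2\theta)r_+$, so $(1-2\theta)A\le A_1$. By the right inequality and $\int Z\,d\mu=1$, we have $A+B\ge1/(1+2\theta)$. Hence
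$$A_1\ge(1-2\theta)A>\frac{1-2\theta}{1+2\theta}\,a,$$
contrary to (B.4). No equilibrium exists. ∎

### B.3 Proof of Theorem 3.3

We use the notation of Subsection A.1, for either equilibrium notion. Let $\rho(t)$ be the first marginal of $\kappa(t)$, so that $\delta_{w_n(\cdot)}\to\rho$ weakly. Pass to the subsequence given by Lemma B.1, and put $W(t,s,s')=Q(t,s)$ on $\hat T$.

The pair $(t,W)$ has law $\mu(dt)\rho(t,dc)$, and $s'$ is uniform and independent of it. Disintegrating $\kappa$ and randomizing with $s'$ (Kallenberg, 2002, Theorem 6.10) gives a measurable $f:\hat T\to Y$ such that $(t,W,f)$ has law $\mu(dt)\kappa(t,d(c,y))$.

By Lemma A.2 and case (2) of Lemma A.3, $\langle p_n,b(f)\rangle\to W$ in $L^1(\hat\mu)$. Choose an infinite $M\subset\mathbb N$ along which this convergence holds a.e. Take a free ultrafilter $\mathcal U$ containing $M$, and another free ultrafilter $\mathcal U'$. Put $\pi=\lim_{\mathcal U}p_n$.

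With $\Gamma$ as in Lemma B.3, define
$$\mu'(\Gamma^{-1}(B))=\hat\mu(B)\qquad(B\in\Sigma\otimes\mathrm{Borel}([0,1]^2)).$$
Since $\Gamma(T)$ is thick, $\mu'$ is a well-defined probability measure. It extends $\mu$, and its domain is generated by $\Sigma$ and countably many sets. Complete it, and put $f'=f\circ\Gamma$ and $W'=W\circ\Gamma$.

The map $\Gamma$ preserves measure. Hence $\int b(f')\,d\mu'\le\int\omega\,d\mu'$, and for $\mu'$-a.e. $t$,
$$v(t,f'(t))\ge V(t,W'(t)),\qquad\langle\pi,b(f'(t))\rangle=W'(t).$$
Each $Q(t,\cdot)$ has only countably many discontinuities. So for $\mu'$-a.e. $t$, the number $s=\lim_{\mathcal U}\xi_n(t)$ lies in $(0,1)$ and is a continuity point of $Q(t,\cdot)$. For $0<s_1<s<s_2<1$, property (B.1) gives
$$Q(t,s_1)\le\lim\nolimits_{\mathcal U}w_n(t)\le Q(t,s_2+).$$
Letting $s_1\uparrow s$ and $s_2\downarrow s$, we obtain $\langle\pi,\omega(t)\rangle=Q(t,s)=W'(t)$. By Lemma A.4, $(\pi,f')$ is an equilibrium. The excess supply has value zero, as in the proof of Theorem 3.1.

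Finally, let $\mu$ be saturated. The measure algebra of $\mu'$ is that of $\hat\mu$. Given $B$ with $\hat\mu(B)>0$, choose $\eta>0$ and a nonnull $T'\in\Sigma$ over which the sections of $B$ have measure at least $\eta$. For measurable $C,C'\subset T'$,
$$\hat\mu\big(((C\triangle C')\times[0,1]^2)\cap B\big)\ge\eta\,\mu(C\triangle C').$$
Separability of the measure algebra on $B$ would thus imply its separability on $T'$. Hence $\mu'$ is saturated. ∎
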